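# Bounding the Effect of Request Volume on LRU Caches under Non-Stationary Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an LRU (Least Recently Used) cache of fixed size performs better when it serves more users with the same time-varying interests. Requests are assumed to be Poisson given their intensities, which may be arbitrary, and all intensities are multiplied by $s>1$. We prove that the hit probability is multiplied by at least $s/(2\lceil s\rceil-1)$. We also prove that a miss probability $\mu$ grows to at most $(1+o(1))(\lceil s\rceil-1)/(s\ln(1/\mu))$ as $\mu\to0$. Both bounds hold for exact LRU at every cache size, and both are approached by large caches under shot noise traffic.

Within the shot noise model, we characterise the popularity profiles for which more traffic never hurts, whatever the other parameters. They include all non-increasing and all log-concave profiles, but not all unimodal ones. Finally, on a finite catalogue, we give the sharp bound on the loss caused by stationary ergodic fluctuations of the intensities. The loss is at most half of the hit probability under static popularity.

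## I. Introduction

An operator who places a cache also chooses how many users it serves. If popularity is static, this choice does not affect the LRU hit probability, because more users produce a statistically identical request sequence at a higher speed. If popularity evolves, it does: a busier cache receives more requests for each content before interest in it changes.

The available evidence suggests that this is an advantage. Ahmed et al. [1] analysed LRU under the non-stationary traffic now called the shot noise model. In their formulas, scaling up the request volumes has no first-order effect on a small cache and improves an infinite one. Their numerical example shows an improvement in between. Small user populations are likewise treated as a handicap in [2]. We ask whether a busier cache is always a better cache and, if not, how much worse it can be.

To our knowledge, later work has left this question open. Traverso et al. [3] validated the model on video traces. Leonardi and Torrisi [4] bounded the error of Che's approximation, on which [1] relies. Olmos, Graham and Simonian [5] obtained an exact formula for the miss probability and its asymptotic expansion. These results evaluate the cache at a given load. Known comparison results concern other parameters: Makowski and Vanichpun [6] showed that stronger locality need not reduce LRU misses, and Long [7] proved monotonicity along rays leaving the uniform static popularity. For semi-Markov modulated requests with Zipf popularity, Jelenković and Radovanović [8] showed that the modulation is asymptotically irrelevant in large caches.

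We find that more traffic can hurt. In the model of [1], doubling all volumes can lower the hit probability from about 98% to about 83%. The loss is nevertheless limited, for all conditionally Poisson traffic. We give:

1. bounds on the loss that hold at every cache size (Sec. II);
2. shot noise examples showing that their constants cannot be improved uniformly in the cache size (Sec. III);
3. a necessary and sufficient condition on a shot noise profile for a loss never to occur, which all four profiles tabulated in [1] satisfy (Sec. IV);
4. a sharp comparison with static popularity, for finite catalogues with stationary ergodic intensities (Sec. V).

The main proof builds on two results from combinatorics. One is the theory of Lorentzian polynomials of Brändén and Huh [9]. The other is the "123 theorem" of Alon and Yuster [10], which we strengthen.

## II. LRU under increasing load

We describe the traffic in Sec. II-A, bound the hit probability in Sec. II-B, and treat caches that rarely miss in Sec. II-C.

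### A. Traffic model

Each content $m$ of a countable catalogue has a measurable random intensity $\rho_m(t)\ge0$. The joint law of the intensities is arbitrary, subject to $0<\mathbb E\sum_m\int\rho_m<\infty$. At *load* $s>0$, and given the intensities, requests form independent Poisson processes with intensities $s\rho_m$. We call this *Cox traffic*.

An LRU cache holding $C\ge1$ contents starts empty. Its hit probability $p(s)$ is the expected number of hits divided by the expected number of requests. Its miss probability is $\mu(s)=1-p(s)$.

Stationary traffic with a finite request rate is handled by restricting it to $[0,H]$ and letting $H\to\infty$. The initial cache state changes the number of hits by at most $C$, so the limit is the steady-state hit probability. The inequalities proved below pass to this limit.

In the *shot noise model* of [1], $\rho_m(t)=V_m\lambda(t-\tau_m)$. The times $\tau_m$ form a Poisson process of rate $\gamma$. The volumes $V_m$ are i.i.d. copies of a positive variable $V$ with finite mean. The profile $\lambda$ is a probability density on $[0,\infty)$. Load $s$ replaces $V$ by $sV$. Define

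$$X_T(t)=\int_t^{t+T}\lambda(\theta)\,d\theta,\qquad f(v,T)=\int\lambda(t)e^{-vX_T(t)}\,dt,$$

$$F_s(T)=\frac{\mathbb E[Vf(sV,T)]}{\mathbb E[V]},\qquad W_s(T)=s\,\mathbb E[V]\int_0^TF_s(\theta)\,d\theta .$$

The function $F_s$ is continuous and non-increasing, and $W_s$ is an increasing bijection of $[0,\infty)$. By [5, Theorem 3 and eq. (10)], the exact miss probability is

$$\mu(s)=\mathbb E\big[F_s\big(W_s^{-1}(\Gamma_C/\gamma)\big)\big],\tag{1}$$

where $\Gamma_C$ has the Gamma$(C,1)$ law. Consequently

$$\mu(s)\to F_s(W_s^{-1}(c))\qquad\text{as }\gamma\to\infty,\ C/\gamma\to c>0.\tag{2}$$

This limit is the approximation derived in [1]. Formulas (1) and (2) are needed only in Secs. III and IV.

### B. Cache hit probability

Our main result is the following.

**Theorem 1.** *For any Cox traffic, any cache size and any $s\ge1$,*

$$\frac{s}{2\lceil s\rceil-1}\,p(1)\ \le\ p(s)\ \le\ s\,p(1).\tag{3}$$

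We use two lemmas, proved in the Appendix. For a summable vector $x\ge0$, let $g(x)$ be the probability that at least $C$ of a family of independent Poisson variables with means $x_m$ are nonzero. Clearly $g$ is non-decreasing in each coordinate. The first lemma is a consequence of [9].

**Lemma 1.** *The function $g$ is log-concave.*

For the second, identify an open interval $(u,v)$, where $0<u<v<M$, with a point of the plane. For a family $A$ of such intervals, let $|A|_y$ be the area of $\{(u,v)\in A: v-u\le y\}$.

**Lemma 2.** *Let $k\ge1$ be an integer, and let $A,B$ be families of intervals such that:*

- *(P1) each family is closed under taking subintervals;*
- *(P2) no member of $B$ contains $k$ disjoint intervals that are all outside $A$.*

*Then $|B|_{ky}\le(2k-1)|A|_y$ for every $y>0$.*

For $y\ge M$, this corresponds to the inequality of [10], which states that $\Pr(|Y-Y'|\le k)\le(2k-1)\Pr(|Y-Y'|\le1)$ for i.i.d. real $Y,Y'$. What is new is that the constant survives the two length restrictions. We need them because LRU hits come only from *consecutive* requests for a content.

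*Proof of Theorem 1.* Let $k=\lceil s\rceil$. Condition on the intensities, and tag a content with intensity $\rho$ and mass $M=\int\rho>0$. For $0<u<M$, put $Q(u)=\inf\{t:\int_{-\infty}^t\rho\ge u\}$. At load $s$, the tagged requests are the images under $Q$ of a rate-$s$ Poisson process on $(0,M)$. Let

$$x(u,v)=\Big(\int_{Q(u)}^{Q(v)}\rho_m(t)\,dt\Big)_{m\text{ untagged}} .$$

A tagged request is a hit exactly when it has a tagged predecessor and fewer than $C$ distinct other contents are requested between the two. Pairs of consecutive points have intensity $s^2e^{-s(v-u)}$. The expected number of tagged hits is therefore

$$\iint_{0<u<v<M}s^2e^{-s(v-u)}\big[1-g(s\,x(u,v))\big]\,du\,dv=s\int_0^1h_s^q\,dq,$$

where

$$S_s^q=\{(u,v):g(s\,x(u,v))<q\},\qquad h_s^q=\iint_{S_s^q}s\,e^{-s(v-u)}\,du\,dv .$$

Summing over the choice of tagged content gives

$$p(s)=\frac{\mathbb E\sum\int_0^1h_s^q\,dq}{\mathbb E\sum M}.\tag{4}$$

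It thus suffices to compare $h_s^q$ with $h_1^q$ for a fixed $q\in(0,1)$.

Put $A=S_s^q$ and $B=S_1^q$. Monotonicity of $g$ gives (P1). It also gives $A\subseteq B$, so $h_s^q\le s\,h_1^q$, which is the upper bound.

To check (P2), let an interval $I$ contain disjoint intervals $I_1,\dots,I_k\notin A$. Since $s\le k$, we have $x(I)\ge\frac1k\sum_j s\,x(I_j)$ coordinatewise. By Lemma 1,

$$g(x(I))\ge\prod_{j=1}^k g(s\,x(I_j))^{1/k}\ge q,$$

so $I\notin B$. Lemma 2 now yields

$$\begin{aligned}h_1^q=\int_0^\infty ke^{-ky}|B|_{ky}\,dy&\le(2k-1)\int_0^\infty ke^{-ky}|A|_y\,dy\\&=(2k-1)\iint_Ae^{-k(v-u)}\,du\,dv\ \le\ \frac{2k-1}{s}\,h_s^q .\qquad\blacksquare\end{aligned}$$

The proof shows that (3) also holds for each content separately. Any increase in load preserves at least a third of the hit probability, and an increase by an integer factor preserves at least half.

Since random thinning turns load $k$ into load 1, the theorem also applies to sampled traces.

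**Corollary 1.** *Let $k$ be a positive integer, and keep each request of Cox traffic independently with probability $1/k$. At the same cache size, the hit probability is multiplied by at most $2-1/k$.*

The Cox assumption cannot be dropped. A sequence that cycles through $C+1$ contents has no hits, whereas for $k\ge2$ its sample has a positive fraction of hits.

### C. Low-miss regime

Theorem 1 leaves open whether a nearly perfect cache remains nearly perfect at higher load. It does, but only at a logarithmic rate.

**Theorem 2.** *Consider any Cox traffic and any cache size. If $\mu(1)\le e^{-\ell}$ with $\ell\ge9$, then for every $s>1$,*

$$\mu(s)\le\frac{1}{\ell-4\ln\ell}\Big(\frac{\lceil s\rceil-1}{s}+\frac2\ell\Big)+\frac1{\ell^2}.$$

*As $\ell\to\infty$, the right side is $(1+o(1))\dfrac{\lceil s\rceil-1}{s\,\ell}$.*

*Proof.* Keep $k,M,q,A,B$ from the previous proof. For $0<u<M$, let $L_A(u)=\sup\{v-u:(u,v)\in A\}$, with $\sup\emptyset=0$, and define $L_B$ likewise. By (P1),

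$$m_s:=M-h_s^q=\int_0^Me^{-sL_A(u)}du,\qquad m_1:=M-h_1^q=\int_0^Me^{-L_B(u)}du .$$

Let $\pi$ be the measure with density $se^{-s(v-u)}$ on $\{0<u<M,\ v>u+L_A(u)\}$. Its total mass is $m_s$. Fix $y>z>0$, and put $R(w)=\pi\{w<u<v<w+y\}$. Since $\pi\{v-u>z\}\le Me^{-z}$,

$$\int R(w)\,dw=\int\big(y-(v-u)\big)_+\,d\pi\ \ge\ (y-z)(m_s-Me^{-z}).\tag{5}$$

For an upper bound, note that $R\le\min(y,M)$ and that $R$ vanishes outside $(-y,M)$.

Suppose $0<w<M$ and $L_B(w)>y$, so that $(w,w+y)\in B$. Then $sR(w)$ is the expected number of gaps between consecutive points of the rate-$s$ process that lie in $(w,w+y)$ and are outside $A$. These gaps are disjoint, so (P2) gives $R(w)\le(k-1)/s$.

Let $\beta$ be the measure of the remaining $w\in(0,M)$. Markov's inequality gives $\beta\le e^ym_1$. Also $\beta\ge\min(y,M)$, because $L_B(w)\le M-w$. Hence

$$\int R(w)\,dw\le\frac{k-1}{s}M+y\beta+y\min(y,M)\le\frac{k-1}{s}M+2ye^ym_1.\tag{6}$$

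Inequalities (5) and (6) are linear in $(M,m_1,m_s)$. Averaging them as in (4) gives

$$\mu(s)\le e^{-z}+\frac{(k-1)/s+2ye^y\mu(1)}{y-z}.$$

Take $z=2\ln\ell$ and $y=\ell-2\ln\ell$. $\blacksquare$

## III. Tightness of the bounds

The worst cases already occur in the model of [1], when all contents have the same volume and interest returns in periodic bursts.

**Theorem 3.** *Let $s>1$, $k=\lceil s\rceil$ and $a>0$. There is a sequence of shot noise models with constant $V$, and of cache sizes, along which*

$$\mu(1)\to e^{-(k-1)a}\,\frac{1-e^{-a}}{a},\qquad\mu(s)\to\frac{1-e^{-sa}}{sa}.\tag{7}$$

*Proof.* For $n\ge2$, take $V=na$ and let $\lambda$ be uniform on $\bigcup_{i=0}^{n-1}[i,i+1/n]$. Each content then has $n$ bursts, with $a$ expected requests per burst at load 1. Since $k-1<s$, we can choose $\theta$ with

$$1-e^{-(k-1)a}<\theta<1-e^{-sa}.$$

Let $\sigma\in\{1,s\}$. By [5, Propositions 2 and 5], $W_\sigma(T)=\int(1-e^{-\sigma VX_T(t)})\,dt$.

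Fix $T=j+\phi$ with $j$ an integer and $0\le\phi<1$. Up to sets of measure $O(1)$, the windows $[t,t+T]$ with $0\le t\le n$ contain exactly $j+1$ bursts on a set of measure $\phi n$, and exactly $j$ bursts otherwise. The other windows contribute $O(1)$. So $W_\sigma/n$ converges pointwise to the piecewise linear interpolation of $j\mapsto1-e^{-\sigma aj}$.

By the choice of $\theta$, the time $W_1^{-1}(n\theta)$ converges to a point of $(k-1,k)$, and $W_s^{-1}(n\theta)$ converges to a point of $(0,1)$.

Now let $j+1/n<T<j+1-1/n$. If $t$ lies in a burst other than the last $j$, and a fraction $\xi$ of that burst is still to come, then $VX_T(t)=a(j+\xi)$. Therefore

$$F_\sigma(T)=e^{-\sigma aj}\,\frac{1-e^{-\sigma a}}{\sigma a}+O(1/n).$$

Apply this with $(\sigma,j)=(1,k-1)$ and $(s,0)$. For each $n$, take $C=\lfloor\gamma n\theta\rfloor$, with $\gamma$ so large that both errors in (2) are below $1/n$. $\blacksquare$

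Three limits show that the constants in Theorems 1 and 2 are sharp.

- As $a\to0$, the hit probabilities in (7) are asymptotic to $(2k-1)a/2$ and $sa/2$. This matches the lower bound in (3).
- As $a\to\infty$, we have $\ln(1/\mu(1))\sim(k-1)a$ and $\mu(s)\sim1/(sa)$. This matches the leading term of Theorem 2, and shows that $\mu(s)/\mu(1)$ is unbounded for every $s>1$.
- For constant $V$ and $C\to\infty$, [1, Corollary 2] gives $p(s)\to1-(1-e^{-sV})/(sV)$. This is asymptotic to $sV/2$ as $V\to0$, matching the upper bound in (3).

Table I evaluates (7) for doubled traffic. At load 1, a content survives in the cache from one burst to the next. At load 2, more distinct contents are requested in between, and it is evicted before it is needed again.

| Requests per burst $a$ | 0.1 | 1 | 3 | 5 |
|---|---|---|---|---|
| $p(1)$ | 0.139 | 0.767 | 0.984 | 0.999 |
| $p(2)$ | 0.094 | 0.568 | 0.834 | 0.900 |

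*Table I. Limiting hit probabilities in Theorem 3 for $s=2$.*

## IV. Profiles for which load never hurts

We now determine when the improvement observed in [1] is guaranteed.

**Theorem 4.** *Fix a profile $\lambda$ in the shot noise model. The hit probability $p(s)$ is non-decreasing in $s$ for every $\gamma$, every $C$ and every law of $V$ if and only if*

$$v\mapsto f(v,u/v)\ \text{ is non-increasing for every }u>0.\tag{8}$$

*Proof.* Assume (8). Then $G_s(u):=F_s(u/s)$ is non-increasing in both $s$ and $u$. The number $u_s(c):=sW_s^{-1}(c)$ solves

$$\mathbb E[V]\int_0^{u_s(c)}G_s(u)\,du=c,$$

so it is non-decreasing in $s$. Hence $F_s(W_s^{-1}(c))=G_s(u_s(c))$ is non-increasing in $s$ for every $c$. By (1), so is $\mu(s)$.

Conversely, if (8) fails, there are $v,T>0$ and $s>1$ with $f(sv,T/s)>f(v,T)$. Let $V$ take the values $v$ and $\delta^2$, with probabilities chosen so that the first value generates a share $\delta$ of the requests. For $\sigma\in\{1,s\}$, uniformly in $\theta$,

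$$1-F_\sigma(\theta)=\delta\,\big(1-f(\sigma v,\theta)\big)+O(\delta^2).$$

Take $c=T\,\mathbb E[V]$. As $\delta\to0$, we get $W_\sigma^{-1}(c)\to T/\sigma$. The limiting hit probability in (2) is therefore $\delta\,(1-f(\sigma v,T/\sigma))+o(\delta)$. Choosing $\delta$ small and then $\gamma$ large gives $p(s)<p(1)$. $\blacksquare$

Formula (1) also holds for several content classes, with the expectations in $F_s$ and $W_s$ taken over the class as well [5]. The same proof gives monotonicity for any mixture of classes whose profiles satisfy (8).

**Corollary 2.** *Condition (8) holds in each of the following cases:*

- *(i) $\lambda$ is non-increasing on $[0,\infty)$;*
- *(ii) $\lambda$ is bounded, is positive exactly on an interval, and $1/\lambda$ is convex there. This includes every log-concave profile.*

*It fails for some symmetric unimodal profile.*

*Proof.* In case (i), $vX_{u/v}(t)=\int_0^u\lambda(t+\theta/v)\,d\theta$ is non-decreasing in $v$ for $t\ge0$, which gives (8).

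Now let $\lambda$ be any bounded profile. Write $T=u/v$, $X=X_T(t)$, $\lambda_0=\lambda(t)$ and $\lambda_1=\lambda(t+T)$. Then

$$\begin{aligned}-\frac{d}{dv}f(v,u/v)&=\int\lambda_0\,(X-T\lambda_1)\,e^{-vX}dt\\&=\frac12\int\big[(\lambda_0+\lambda_1)X-2T\lambda_0\lambda_1\big]e^{-vX}dt.\end{aligned}\tag{9}$$

The second equality uses $\int(\lambda_1-\lambda_0)Xe^{-vX}dt=0$. This holds because $\partial_tX=\lambda_1-\lambda_0$ almost everywhere and $X\to0$ as $t\to\pm\infty$.

In case (ii), the bracket in (9) is non-negative. This is clear if $\lambda_0\lambda_1=0$. Otherwise, the Cauchy–Schwarz inequality and convexity give

$$X\ge\frac{T^2}{\int_t^{t+T}d\theta/\lambda(\theta)}\ge\frac{2T}{1/\lambda_0+1/\lambda_1}.$$

For the counterexample, take the step function that climbs from 0 to 2 in twenty equal steps, jumps to 42, and descends symmetrically. Each positive step lasts two time units. Let $v$ be its integral, let $\lambda$ be the function divided by $v$, and let $T=1$.

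Only windows containing a jump contribute to the last integral in (9). A jump in either direction between levels $\alpha$ and $\alpha+d$ contributes $K(\alpha,d)/v^2$, where

$$K(\alpha,d)=e^{-\alpha}\int_0^d\big[z+\alpha(2z/d-1)\big]e^{-z}\,dz .$$

Since $e^{-z}$ decreases, $K(\alpha,d)\le d^2/2$. The twenty small jumps on each side thus total at most $0.1$. For the large jump,

$$K(2,40)\le e^{-2}\big(1.1-2(1-e^{-40})\big)<-0.12 .$$

So (9) is negative and (8) fails. $\blacksquare$

The exponential, power-law and uniform profiles of [1] fall under (i). The triangular profile falls under (ii).

## V. Extension to a comparison with static popularity

Lemma 1 also limits how optimistic a static model can be. Consider a finite catalogue of more than $C$ contents, whose intensities are jointly stationary and ergodic with means $\bar\rho_m\in(0,\infty)$. Let $\bar p$ be the hit probability when each intensity is replaced by its mean. This is the independent reference model, and $\bar p$ does not depend on the load.

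**Theorem 5.** *Under these assumptions, for every load $s>0$,*

$$p(s)\ \ge\ 1+\frac{\bar p}{\ln(1-\bar p)}\ \ge\ \frac{\bar p}{2}.$$

*The first bound is approached by large caches at every limiting value of $\bar p$ in $(0,1)$.*

*Proof.* Rescale the intensities so that $s=1$. The function

$$\psi(z)=\int_0^1z^\theta d\theta=\frac{1-z}{\ln(1/z)}$$

is concave on $(0,1)$ and is at most $(1+z)/2$. It suffices to show that $\mu(1)\le\psi(1-\bar p)$.

Tag a content with mean intensity $\bar\rho$, and let $\bar x$ be the vector of the other means. For $q\in(0,1)$, define $T_q$ by $g(T_q\bar x)=q$. Under static popularity, the time between tagged requests is exponential, so the tagged miss probability is $\int_0^1e^{-\bar\rho T_q}dq$.

For the actual traffic, cut $[0,H]$ into pieces from the left. End each piece as soon as $g$, applied to the untagged masses in that piece, reaches $q$. This gives $n$ complete pieces and one remainder. If $x_H$ is the vector of untagged masses in $[0,H]$ and $n\ge1$, Lemma 1 gives $g(x_H/n)\ge q$. Almost surely $x_H/H\to\bar x$, so $\limsup n/H\le1/T_q$.

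Let $a_0,\dots,a_n$ be the tagged masses of the pieces, with sum $M$. In the notation of Theorem 1, any pair whose images under $Q$ are interior to one piece belongs to $S_1^q$. Hence

$$M-h_1^q\le\sum_{i=0}^n(1-e^{-a_i})\le(n+1)\big(1-e^{-M/(n+1)}\big).$$

The right side increases with $n$, and $M/H\to\bar\rho$. It follows that

$$\limsup_{H\to\infty}\frac{M-h_1^q}{H}\le\frac{1-e^{-\bar\rho T_q}}{T_q}=\bar\rho\,\psi(e^{-\bar\rho T_q}).$$

The ratio on the left lies between 0 and $M/H$, which converges in $L^1$. Fatou's lemma therefore lets us average over $q$ and the intensities. Jensen's inequality, over $q$ and over contents weighted by their mean rates, then gives $\mu(1)\le\psi(1-\bar p)$.

For sharpness, let $N$ contents take turns in unit time slots, with a uniformly random phase. Each has intensity $a$ in its own slot and zero otherwise. Take $C=\lfloor\theta N\rfloor$ with $0<\theta<1-e^{-a}$, so that $\bar p=C/N\to\theta$.

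With probability tending to one, at least $C$ of the $N-1$ slots preceding a given slot contain a request. In that event, the first request of the given slot misses and the rest hit. Thus $\mu(1)\to(1-e^{-a})/a=\psi(e^{-a})$. Now let $a$ decrease to $-\ln(1-\theta)$. $\blacksquare$

## VI. Conclusions

Under shot noise traffic with non-increasing or log-concave profiles, serving more users never harms an LRU cache. With recurring interest it can, and even a single peak of interest does not rule out a loss. For all Cox traffic, the loss is limited by the factor $s/(2\lceil s\rceil-1)$ on hits and by a logarithmic bound on misses.

Our extremal examples use large caches. We have not determined the best constants for a fixed cache size, nor the full set of attainable pairs $(p(1),p(s))$.

## Appendix

### A. Proof of Lemma 1

A set $J$ of non-negative integer vectors is *M-convex* if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in J$. By [9, Theorems 3.10 and 2.30], for any nonempty M-convex $J$, the polynomial $P_J(w)=\sum_{\alpha\in J}w^\alpha/\alpha!$ is log-concave on the positive orthant.

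Suppose first that $x$ has finitely many coordinates, say $n$. We may assume $n\ge C$, since otherwise $g=0$. For $N\ge C$, let $J$ consist of the vectors $(\alpha_0,\dots,\alpha_n)$ with sum $N$ in which at least $C$ of $\alpha_1,\dots,\alpha_n$ are nonzero.

To see that $J$ is M-convex, take $\alpha,\beta\in J$ with $\alpha_i>\beta_i$.

- If $\alpha-e_i$ still has at least $C$ nonzero entries among $1,\dots,n$, any $j$ with $\alpha_j<\beta_j$ works. One exists because the sums are equal.
- Otherwise $i\ge1$, $\alpha_i=1$ and $\beta_i=0$. Among the other indices in $1,\dots,n$, the vector $\alpha$ has $C-1$ nonzero entries and $\beta$ has at least $C$. Choose such an index $j$ with $\alpha_j=0<\beta_j$.

Now

$$\frac{N!}{N^N}P_J(N,x)=\sum_{\alpha}\frac{N!}{(N-|\alpha|)!\,N^{|\alpha|}}\,\frac{x^\alpha}{\alpha!},$$

where the sum is over $\alpha=(\alpha_1,\dots,\alpha_n)$ with $|\alpha|\le N$ and at least $C$ nonzero entries. The first factor in each term is at most 1 and tends to 1. As $N\to\infty$, the sum therefore converges to $e^{x_1+\dots+x_n}g(x)$.

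Log-concavity is preserved by pointwise limits and by multiplication by $e^{-(x_1+\dots+x_n)}$. It extends to vectors with zero entries by continuity, and to summable vectors by truncation. $\blacksquare$

### B. Proof of Lemma 2

As in [10], we prove a discrete statement by deleting one point at a time. The length restrictions require a different choice of point.

Take $t_1<\dots<t_n$ in $(0,M)$ and an integer $r\ge1$. Let $d_i$ count the indices $j>i$ with $(t_i,t_j)\in A$, and let $b_i$ count the indices $j<i$ with $(t_j,t_i)\in A$. By (P1), these are the $d_i$ indices immediately after $i$ and the $b_i$ indices immediately before it. Define $d_i'$ and $b_i'$ in the same way from $B$. Put

$$Z_A=\sum_i\min(d_i,r),\qquad Z_B=\sum_i\min(d_i',kr).$$

We show by induction on $n$ that

$$Z_B\le(2k-1)Z_A+(k-1)n.\tag{10}$$

The case $n=0$ is trivial. Let $D=\max_i\min(d_i,r)$, and let $j$ be the *first* index attaining this maximum. Then $d_i<D\le r$ for all $i<j$. Deleting $t_j$ thus lowers $Z_A$ by exactly $D+b_j$. It lowers $Z_B$ by at most $\min(d_j',kr)+b_j'$. We bound these two terms.

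*The first term is at most $kD+k-1$.* This is clear if $D=r$. If $D<r$, then every $d_i\le D$, so no interval $(t_i,t_{i+D+1})$ belongs to $A$. By (P2), $d_j'<k(D+1)$.

*The second term is at most $b_j+(k-1)D$.* This is clear if $j=1$. Otherwise $D\ge1$, and no interval $(t_i,t_{i+D})$ with $i<j$ belongs to $A$. Suppose $b_j'\ge b_j+1+(k-1)D$. Then some member of $B$ contains $(t_{j-b_j-1},t_j)$, preceded by $k-1$ consecutive intervals of the form $(t_i,t_{i+D})$. All $k$ of these are outside $A$, contradicting (P2).

The decrease of $Z_B$ is therefore at most

$$(2k-1)D+b_j+k-1\le(2k-1)(D+b_j)+k-1,$$

which proves (10).

Finally, take all multiples of $1/N$ in $(0,M)$ and let $r=\lfloor yN\rfloor$. By (P1), each of $A$ and $B$ is a region between the diagonal and a monotone curve, so its boundary has area zero. Hence $Z_A/N^2\to|A|_y$ and $Z_B/N^2\to|B|_{ky}$, while $n/N^2\to0$. Dividing (10) by $N^2$ and letting $N\to\infty$ completes the proof. $\blacksquare$
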